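# The Memory Cost of Testing a High-Dimensional Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many samples a memory-limited algorithm needs to decide whether the mean of a $d$-dimensional Gaussian is zero or has norm at least $\epsilon\le1$. Let $L=\ln(ed/\epsilon^2)$. With $p$ passes over the data and $s\gtrsim L$ bits of memory, the answer is
$$\Theta\left(\frac{\sqrt d}{\epsilon^2}+\frac{d}{\epsilon^2}\sqrt{\frac{L}{ps}}\right).$$
Our analysis shows that (a) the unconstrained sample size requires $ps=\Omega(dL)$, the cost of storing the whole running sum, (b) a sequential test that does not know $\epsilon$ must pay a further factor $\sqrt{\ln\ln(1/\epsilon)}$, and (c) in the distributed version of the problem, unrestricted interaction is no better than one round with shared randomness. The factor $L$ in the lower bound arises because a memory that tracks a random walk must carry separate information about each geometric time scale.

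## 1 Introduction

Many statistical decisions, such as comparing two treatments across a large number of metrics, come down to asking whether a random vector has mean zero. In the basic model we observe i.i.d. $X_1,\dots,X_n\sim\mathcal N(\mu,\mathrm{Id})$ in $\mathbb R^d$ and test
$$H_0:\ \mu=0\qquad\text{vs.}\qquad H_1:\ \|\mu\|\ge\epsilon,\tag{1}$$
with type I and type II errors at most $1/3$. The optimal sample size is $\Theta(\sqrt d/\epsilon^2)$, and it is attained by thresholding the norm of $\sum_iX_i$ [17].

On a stream, this test keeps $d$ counters of order $\ln n$ bits each. There are two natural ways to economize:

1. Keep fewer counters, by projecting the data to a lower dimension.
2. Keep shorter counters, by quantizing them coarsely.

A random projection to $r$ dimensions multiplies the sample size by $\sqrt{d/r}$. Quantization looks cheaper. When samples are held by separate machines that report to a center, one bit per projected coordinate is as good as the exact value, up to constants [1, 19]. A streaming algorithm can also adapt, concentrating on promising directions and revisiting them in later passes. Can any of this beat a fixed random projection stored at full precision?

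We show that it cannot. To our knowledge, matching upper and lower bounds for (1) under a memory constraint were not previously known.

The reason quantization fails can be seen in a single random walk. To know the endpoint of the walk, an algorithm must carry each stretch of increments forward through time. At a typical moment its memory therefore holds information about the samples seen roughly $1,3,9,27,\dots$ steps ago. These stretches are independent, so their costs add, and there are about $\ln n$ of them.

This does not yet bound the power of a test, which outputs one bit and need not learn any coordinate of the sum. We show that power comes from inner products between sums over different parts of the stream. We then control those inner products by what the memory knows about the mean and covariance of each part.

Our results are as follows.

- **(A)** We find the sample complexity of (1) for every number of passes and every memory size above a constant number of counters (Theorem 3). The optimal test works for all sub-Gaussian data.
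- **(B)** When $\epsilon$ is unknown, the optimal stopping time with $k$ words of memory has order $d\epsilon^{-2}\sqrt{\ln\ln(1/\epsilon)/k}$, provided $\ln\ln(1/\epsilon)\lesssim k\le d$ (Theorem 9).
- **(C)** The known one-round rate for distributed mean testing with shared randomness is optimal among all interactive protocols (Theorem 10).

Section 2 treats the random walk, and Section 3 builds on it to prove (A). Section 4 contains (B), (C) and an application to smooth signals. The appendices contain the proofs. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and information is measured in nats.

## 2 Remembering a Random Walk

A *$p$-pass, $s$-bit algorithm* reads $X_1,\dots,X_n$ in the same order $p$ times. Between reads it retains a state in $\{0,1\}^s$. Each update is an arbitrary measurable function of the state and the current sample, and the output is a function of the final state.

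In our lower bounds, these functions may also depend on the time, the pass and a free random tape. Our upper bounds use fresh coins and pay for their clock and stored seeds.

In this section we fix the tape, take $\mu=0$, and ask how much the states reveal about sums of samples.

### 2.1 Cutting the Stream

Let $W_t$ list the $p$ states held just after reading $X_t$, one from each pass. Let $W_0$ list the states at which the passes begin. Put $Z_t=(W_t,W_n)$.

For an interval $J=(t,t']$, write $X_J$ for its samples and define
$$S_J=\sum_{i\in J}X_i,\qquad U_J=\frac{S_J}{\sqrt{|J|}},\qquad \partial J=(Z_t,Z_{t'}).$$
Each of $Z_t$ and $\partial J$ takes at most $e^B$ values, where $B:=3ps$. We use the standard rectangle property in the following form.

**Lemma 1.** *Let a nonempty set $\mathcal T\subseteq\{0,\dots,n\}$ cut $(0,n]$ into intervals $J_1,\dots,J_m$, and let $Z_{\mathcal T}=(Z_t)_{t\in\mathcal T}$.*

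1. *Given $Z_{\mathcal T}$, the blocks $X_{J_i}$ are independent, and each has the same law as it has given $\partial J_i$.*
2. *Given $Z_t$, the samples and states up to time $t$ are independent of those after time $t$.*
3. *If $g_i$ is a mean-zero, square-integrable, vector-valued function of $X_{J_i}$, then*
$$\mathbb E\Big\|\mathbb E\Big[\sum_i g_i\,\Big|\,Z_{\mathcal T}\Big]\Big\|^2=\sum_i\mathbb E\big\|\mathbb E[g_i\mid\partial J_i]\big\|^2 .$$

### 2.2 The Cost of Many Scales

Let $U$ be a standard Gaussian vector, with conditional mean $a$ and conditional covariance $\Sigma$ given a finite-valued $Z$. Gaussians maximize entropy for a given covariance, so the mutual information satisfies
$$\mathsf I(U;Z)\ \ge\ \tfrac12\,\mathbb E\big[\|a\|^2+\operatorname{tr}(\Sigma-\mathrm{Id}-\ln\Sigma)\big]\ \ge\ \tfrac12\,\mathbb E\|a\|^2.\tag{2}$$

For $a_J:=\mathbb E[U_J\mid\partial J]$, this gives $\mathbb E\|a_J\|^2\le2B$. That bound uses the memory limit only at the ends of $J$. Using the limit at every step gains a logarithm.

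**Theorem 2.** *For every interval $J$,*
$$\mathbb E\|a_J\|^2\le\frac{CB}{\ln(e|J|)}.$$

### 2.3 Discussion

For one pass and $J=(0,n]$, the quantity $n\,\mathbb E\|a_J\|^2$ is the trace of the Fisher information about $\mu$ in the final state. One exact coordinate of the sum contributes $n$ to this trace. So $s$ bits, however they are used, are worth at most $O(s/\ln n)$ coordinates.

The bound does not involve $d$. It also holds at every $\mu$ after centering the samples, because an algorithm composed with a fixed shift is another algorithm with the same resources.

## 3 Mean Testing with Limited Memory

Let $n^*$ be the least sample size at which a $p$-pass, $s$-bit algorithm solves (1). Recall that $L=\ln(ed/\epsilon^2)$.

**Theorem 3.** *There is an absolute constant $C_0\ge1$ such that, for all $d,p\ge1$, $\epsilon\in(0,1]$ and $s\ge C_0L$,*
$$n^*=\Theta\left(\frac{\sqrt d}{\epsilon^2}+\frac d{\epsilon^2}\sqrt{\frac L{ps}}\right).$$
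*The implied constants are absolute. The lower bound needs only $ps\ge L$.*

### 3.1 A Small-Memory Test

The test uses a random-sign sketch in the style of [2]. Its parameters are a dimension $r\le d$, a block length $m$ and a confidence parameter $u\ge1$. One *trial* proceeds as follows.

1. Split the coordinates into $r$ consecutive groups $G_1,\dots,G_r$ whose sizes differ by at most one. Draw four-wise independent uniform signs $\eta_1,\dots,\eta_d$, and let $\phi_j=|G_j|^{-1/2}\sum_{l\in G_j}\eta_le_l$.
2. For $i\le2m$, round $\langle\phi_j,X_i\rangle$ to a neighboring integer $Y_{ij}$, independently and without bias. Reject if any $|Y_{ij}|$ exceeds $\Lambda=2\sqrt{u+\ln(8mr)}$.
3. Form $A=m^{-1/2}\sum_{i\le m}Y_i$ and $A'=m^{-1/2}\sum_{m<i\le2m}Y_i$. Reject if $\langle A,A'\rangle>q:=12(\sqrt{ru}+u)$.

Each pass handles at most $\lceil r/p\rceil$ indices $j$ and adds their contribution to the inner product. The full test runs 48 independent trials on disjoint parts of the stream, and rejects if any trial rejects.

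**Proposition 4.** *Suppose the samples are i.i.d. and $\mathbb Ee^{\langle v,X-\mu\rangle}\le e^{\|v\|^2/2}$ for all $v$. The test uses $96m$ samples and $O(\lceil r/p\rceil\ln(emdu))$ bits. Its type I error is at most $48e^{-u}$. Its type II error is at most $1/4$ whenever*
$$m\|\mu\|^2\ge96\,d\left(\sqrt{u/r}+u/r\right).\tag{3}$$

### 3.2 A Matching Lower Bound

**From power to curvature.** Fix the tape. Let $f$ be the indicator of rejection, and let $F(\mu)=\mathbb E_\mu f$. Differentiating the Gaussian density gives the Laplacian
$$\Delta F(\mu)=\mathbb E_\mu\Big[f\cdot\big(\|S_{(0,n]}-n\mu\|^2-nd\big)\Big].\tag{4}$$
For a successful test, this must be large somewhere.

**Lemma 5.** *Let $\sigma^2=100\epsilon^2/d$. The prior $\mathcal N(0,\sigma^2\mathrm{Id})$ gives mass at least $3/4$ to the shell $\epsilon\le\|\mu\|\le35\epsilon$. If a test errs with probability at most $1/3$ at zero and on this shell, then for some tape and some $\mu$,*
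$$\Delta F(\mu)\ge\frac d{300\,\epsilon^2}.$$

By shifting the input, it suffices to bound (4) at $\mu=0$ for all algorithms. We can therefore work with independent samples throughout, as Lemma 1 requires.

**Inner products.** Expanding the square in (4) produces inner products between sums over disjoint intervals. Bounding these by products of norms would lose a polynomial factor, so we use their conditional covariances as well.

Let $h(x)=\max_{|y|\le1}(xy-y^2/2)$. It equals $x^2/2$ on $[-1,1]$ and $|x|-1/2$ elsewhere. We apply $h$ to symmetric matrices through their eigenvalues. In the notation of (2), define
$$\kappa(U\mid Z)=\mathbb E\big[\|a\|^2+\operatorname{tr}h(\Sigma-\mathrm{Id})\big].$$

**Lemma 6.** *Let $U_1,\dots,U_m$ be independent standard Gaussian vectors that remain independent given a finite-valued $Z$. Put $a_i=\mathbb E[U_i\mid Z]$. Then*
$$\mathbb E\Big(\sum_{i<j}\langle a_i,a_j\rangle\Big)^2\le(m-1)\sum_i\kappa(U_i\mid Z),\qquad\text{and}\qquad\kappa(U_i\mid Z)\le4\,\mathsf I(U_i;Z).$$

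For streams, the logarithmic gain of Theorem 2 extends from the conditional mean to all of $\kappa$.

**Lemma 7.** *In the setting of Section 2, if $|J|$ is a power of two, then $\kappa(U_J\mid\partial J)\le CB/\ln(e|J|)$.*

Applying the last two lemmas along a dyadic decomposition of the stream gives our main estimate.

**Proposition 8.** *For every deterministic $p$-pass, $s$-bit test and every $\mu$,*
$$|\Delta F(\mu)|\le2\sqrt{nd}+Cn\sqrt{\frac{ps}{\ln(en)}}.$$

Comparing this with Lemma 5 yields the lower bound in Theorem 3.

### 3.3 Discussion

Passes and memory enter Theorem 3 only through their product. The optimal test uses its passes to visit groups of coordinates chosen in advance, so adapting across passes gains at most a constant factor.

The same rate holds for two-sample mean testing on a stream of Gaussian pairs $(X_i,X_i')$. For the upper bound, apply the test to $(X_i-X_i')/\sqrt2$. For the lower bound, generate $X_i'\sim\mathcal N(0,\mathrm{Id})$ from the tape.

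For $\epsilon\le1/2$, it also holds for deciding whether $d$ independent $\pm1$ coins are all fair or have a mean vector of norm at least $\epsilon$. Proposition 4 covers such data. Conversely, the sign of an $\mathcal N(x,1)$ variable has mean at least $\frac12\min(|x|,1)$ in absolute value. Taking signs therefore turns a coin test at distance $\epsilon$ into a Gaussian test at distance $2\epsilon$.

We do not determine $n^*$ when $s<C_0L$, where the counters of Section 3.1 no longer fit in memory.

## 4 Further Extensions

**A Sequential Test.** Suppose $\epsilon$ is unknown. A sequential test reads the stream once and may stop at a time $\tau$ to reject. Call it *valid* if $P_0(\tau<\infty)\le1/3$. Say that it uses *$k$ words* if its state at time $t$ has at most $C_1k\ln(edt)$ bits, where $C_1$ is a sufficiently large absolute constant. Let $u(\epsilon)=\ln\ln(e^e/\epsilon)$.

**Theorem 9.** *Let $1\le k\le d$.*

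*(a) There is a valid $k$-word test such that, for all $\epsilon\in(0,1]$ and $\|\mu\|\ge\epsilon$,*
$$\mathbb E_\mu\tau\le\frac{Cd}{\epsilon^2}\left(\sqrt{\frac{u(\epsilon)}k}+\frac{u(\epsilon)}k\right).$$

*(b) For every valid $k$-word test and every $\delta\in(0,1]$, there are $\epsilon\in[\delta,\sqrt\delta]$ and $\mu$ with $\|\mu\|\ge\epsilon$ such that*
$$\mathbb E_\mu\tau\ge\frac{cd}{\epsilon^2}\sqrt{\frac{u(\epsilon)}k}.$$

The two bounds have the same order when $u(\epsilon)\le k$. This covers separations down to doubly exponentially small in $k$.

**Interactive Distributed Tests.** Now split the $n$ samples evenly among $m$ machines. The machines share randomness and write on a public blackboard, in any number of rounds.

**Theorem 10.** *If such a protocol writes at most $m\ell$ bits in total and solves (1) from its transcript, then*
$$\epsilon^2\ge c\,\frac{\sqrt d}n\,\min\left\{\sqrt m,\ \sqrt{\frac d{\min(\ell,d)}}\right\}.$$

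This is the minimax rate found in [19] for protocols with shared randomness in which each machine sends a single $\ell$-bit message. Neither interaction nor an uneven allocation of the bits improves it.

**Smooth Signals.** Let each sample be an infinite sequence with mean $\mu$ and independent standard Gaussian noise, where $\sum_jj^{2\beta}\mu_j^2\le1$ for some $\beta>0$. For $\epsilon\le1/35$ and $s\ge C_\beta\ln(1/\epsilon)$, the sample complexity of (1) is
$$\Theta_\beta\left(\epsilon^{-2-1/(2\beta)}+\epsilon^{-2-1/\beta}\sqrt{\frac{\ln(1/\epsilon)}{ps}}\right).$$
For the upper bound, keep the first $\lceil(2/\epsilon)^{1/\beta}\rceil$ coordinates. This discards at most $\epsilon^2/4$ of the squared norm. For the lower bound, take $d=\lfloor(35\epsilon)^{-1/\beta}\rfloor$. The shell in Lemma 5 then satisfies the smoothness constraint, and the proof of Theorem 3 uses no other alternatives.

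## 5 Related Work

**Testing with limited memory.** The subject goes back to Hellman and Cover [16] and is surveyed in [6]. Diakonikolas, Gouleakis, Kane and Rao [10] study trade-offs between samples and memory for testing discrete distributions.

Three recent papers treat Gaussian means. Garg, Hastings, Pabbaraju and Sharan [12] prove multi-pass bounds for detecting sparse planted signals, which they show to be nearly optimal at logarithmic memory. Wu, Wang and Deng [21] give bounds for finite-state tests of a scalar mean. The paper [22] proves a single-pass bound for the robust version of mean testing.

**Communication constraints.** The closest rates are those of Acharya, Canonne and Tyagi [1] and Szabó, Vuursteen and van Zanten [19] for one-round protocols. Their upper bounds show that the factor $L$ in Theorem 3 cannot be obtained by viewing a stream merely as a protocol with $ps$ bits per sample.

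For two parties, bounds of the kind in Lemma 6, stated in terms of information or communication, are due to Hadar, Liu, Polyanskiy and Shayevitz [15] and Girish, Sinha, Tal and Wu [13]. We need the version with $\kappa$ because that is the quantity we can shrink by a logarithm. Barnes, Han and Özgür [5] bound Fisher information by message length, which corresponds to (2).

**Proof techniques.** Adding information across geometric time scales comes from the work of Braverman, Garg and Woodruff on the coin problem [7]. See [8] for multiple passes and [9] for frequency moments. Theorem 2 is a dimension-free Fisher information form of this idea.

Reducing a distinguishing advantage to second derivatives, as in Lemma 5, follows Raz and Tal [18] and the continuous version in [20]. Balsubramani and Ramdas [4] test means sequentially by comparing inner products of independent samples with an iterated-logarithm threshold. Theorem 9(a) does the same with sketched block sums. Theorem 9(b) uses disjoint time windows, as in lower bounds going back to Farrell [11], and converts Fisher information to mutual information as in [3].

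## 6 Conclusion

For testing a Gaussian mean, $p$ passes with $s\gtrsim L$ bits are worth $\Theta(\min\{d,ps/L\})$ coordinates of a random projection. A fixed sketch with logarithmic-length counters is therefore optimal up to constants. The trade-off with sublogarithmic memory remains open, as does the sharp dependence on the error probability with several passes.

## A Proof of Lemma 1

Each pass after the first starts where the previous one ended, so $W_n$ determines $W_0$. Conditioning on $Z_{\mathcal T}$ is thus the same as conditioning on $W_t$ for all $t\in\mathcal T\cup\{0,n\}$.

Fix attainable values $(w_t)$ of these variables. They occur if and only if, for every interval $J_i=(t,t']$ and every pass, the block $X_{J_i}$ drives that pass's entry of $w_t$ to its entry of $w_{t'}$. Necessity is immediate. Sufficiency follows by induction in the order of execution.

The conditioning event is therefore a product set, and its factor for $J_i$ depends only on $(w_t,w_{t'})$. Since the blocks are independent, part 1 follows.

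For part 2, take $\mathcal T=\{t\}$. The earlier variables $Z_{t'}$ are functions of $(Z_t,X_{(0,t]})$, and the later ones are functions of $(Z_t,X_{(t,n]})$.

For part 3, let $i\ne j$. Conditional independence and then unconditional independence give
$$\mathbb E\big\langle\mathbb E[g_i\mid Z_{\mathcal T}],\mathbb E[g_j\mid Z_{\mathcal T}]\big\rangle=\mathbb E\langle g_i,g_j\rangle=0.$$
Part 1 identifies the diagonal terms. ∎

## B Proof of Theorem 2

Let $N=|J|$, and count time from the left end of $J$, so that $J=(0,N]$. If $N<9$, then (2) suffices. Otherwise let $K=\lfloor\frac12\log_3N\rfloor\ge1$, and consider the scales $b\in\{1,3,\dots,3^{K-1}\}$. For $0\le l\le N-3b$, define
$$\iota(l,b)=\mathsf I\big(X_{(l+b,\,l+2b]}\,;\,Z_l,Z_{l+3b}\big).$$
This is what the two ends of a window reveal about its middle third.

**Some scale carries little information.** By the chain rule,
$$\iota(l,b)=\mathsf I\big(X_{(l+b,l+2b]};Z_l\big)+\mathsf I\big(X_{(l+b,l+2b]};Z_{l+3b}\mid Z_l\big).$$
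For fixed $l$, the blocks $X_{(l+b,l+2b]}$ at different scales are disjoint and hence independent. So the first terms sum over $b$ to at most $H(Z_l)\le B$.

For the second terms, fix the right end $t=l+3b$. Adding $Z_{t-b}$ to the conditioning and applying Lemma 1(2) gives
$$H\big(Z_t\mid Z_{t-3b},X_{(t-2b,t-b]}\big)\ge H(Z_t\mid Z_{t-b}).$$
The second term is therefore at most $H(Z_t\mid Z_{t-3b})-H(Z_t\mid Z_{t-b})$. Summed over the scales with $3b\le t$, this telescopes to at most $H(Z_t)\le B$.

Each of $l$ and $t$ takes at most $N$ values, so $\sum_b\sum_l\iota(l,b)\le2NB$. Fix a scale $b$ with
$$\sum_l\iota(l,b)\le2NB/K.\tag{5}$$

**That scale limits the whole sum.** Every index lies in at most $b$ middle thirds. An index $i$ with $2b\le i\le N-2b+1$ lies in exactly $b$ of them. Hence
$$S_J=\frac1b\sum_{l=0}^{N-3b}S_{(l+b,l+2b]}+R,$$
where $R$ is a combination of at most $4b$ samples with coefficients in $[0,1]$. By (2), $\mathbb E\|\mathbb E[R\mid\partial J]\|^2\le8bB$.

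Group the values of $l$ by their residue $o$ modulo $3b$. Within a group, the windows $(l,l+3b]$ are disjoint. Cut at their endpoints and at the endpoints of $J$. Jensen's inequality, Lemma 1(3) and (2) give
$$\mathbb E\Big\|\mathbb E\Big[\sum_{l\equiv o}S_{(l+b,l+2b]}\,\Big|\,\partial J\Big]\Big\|^2\le2b\sum_{l\equiv o}\iota(l,b).$$

Now apply the triangle inequality in $L^2$, followed by Cauchy–Schwarz over the $3b$ residues. Using (5) and $b\le\sqrt N$,
$$\sqrt{N\,\mathbb E\|a_J\|^2}\le\frac1b\sqrt{3b\cdot2b\sum_l\iota(l,b)}+\sqrt{8bB}\le\sqrt{\frac{12NB}K}+\sqrt{8B\sqrt N}.$$
Since $K\ge c\ln(eN)$, the theorem follows. ∎

## C Proof of Proposition 4

Consider one trial and condition on its signs. The $\phi_j$ are orthonormal. Put $\nu_j=\langle\phi_j,\mu\rangle$ and $\theta=\sqrt m\,\nu$.

Given the samples, the rounding errors are independent and centered, and each lies in an interval of length one. By Hoeffding's lemma,
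$$\mathbb Ee^{\langle v,Y_i-\nu\rangle}\le e^{5\|v\|^2/8}\le e^{\|v\|^2}.$$
The same bound holds for the independent vectors $A-\theta$ and $A'-\theta$. In particular, their covariances are at most $2\,\mathrm{Id}$. Write $T=\langle A,A'\rangle$.

**Type I error.** Let $\mu=0$. Step 2 rejects with probability at most $4mr\,e^{-\Lambda^2/4}=e^{-u}/2$. For $0<\lambda\le1/4$ and an independent standard Gaussian $g\in\mathbb R^r$,
$$\mathbb Ee^{\lambda T}\le\mathbb Ee^{\lambda^2\|A\|^2}=\mathbb Ee^{\sqrt2\lambda\langle g,A\rangle}\le\mathbb Ee^{2\lambda^2\|g\|^2}=(1-4\lambda^2)^{-r/2}\le e^{4r\lambda^2}.$$
Choose $\lambda=\frac14\min(1,\sqrt{u/r})$. Then $4r\lambda^2\le u/4$ and $\lambda q\ge3u$, so $P(T>q)\le e^{-11u/4}\le e^{-u}/2$. A union bound over the trials gives $48e^{-u}$.

**Type II error.** Each group has size at most $2d/r$. Averaging over the signs therefore gives $\mathbb E\|\nu\|^2\ge r\|\mu\|^2/(2d)$.

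Four-wise independence gives $\mathbb E\nu_j^4\le3(\mathbb E\nu_j^2)^2$, and Minkowski's inequality then gives $\mathbb E\|\nu\|^4\le3(\mathbb E\|\nu\|^2)^2$. By the Paley–Zygmund inequality and (3), with probability at least $1/12$,
$$\|\theta\|^2\ge\frac{mr\|\mu\|^2}{4d}\ge2q\ge\max(48,24\sqrt r).$$

For such signs, $T$ has mean $\|\theta\|^2$ and variance at most $4\|\theta\|^2+4r$. Chebyshev's inequality gives
$$P(T\le q)\le\frac{16}{\|\theta\|^2}+\frac{16r}{\|\theta\|^4}<\frac12.$$
Step 2 can only add rejections. So each trial rejects with probability at least $1/24$, and $(23/24)^{48}<1/4$.

**Memory.** The unnormalized coordinate sums are integers of magnitude at most $m\Lambda$, and at most $2\lceil r/p\rceil$ of them are held at once. Each trial also stores an integer inner product of magnitude at most $r(m\Lambda)^2$, and an $O(\ln(ed))$-bit seed for its signs. At most $r$ passes are needed, so the clock takes $O(\ln(emd))$ bits. ∎

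## D Proofs of Lemmas 5, 6 and 7

**Proof of Lemma 5.** The Chernoff bound $P(\chi_d^2\le xd)\le(ex)^{d/2}$, valid for $x<1$, gives $P(\|\mu\|<\epsilon)\le\sqrt e/10$. Markov's inequality gives $P(\|\mu\|>35\epsilon)\le100/35^2$. These sum to less than $1/4$.

Under the prior, the test thus rejects with probability at least $\frac34\cdot\frac23=\frac12$. At zero it rejects with probability at most $1/3$. So for some tape, $\mathbb EF(\sigma\xi)-F(0)\ge1/6$, where $\xi$ is standard Gaussian. The function $F$ is smooth with bounded derivatives, and the heat equation gives
$$\frac16\le\mathbb EF(\sigma\xi)-F(0)=\frac12\int_0^{\sigma^2}\mathbb E\,\Delta F(\sqrt v\,\xi)\,dv.$$
Hence $\Delta F\ge1/(3\sigma^2)$ at some point. ∎

**Proof of Lemma 6.** Let $T=\sum_{i<j}\langle U_i,U_j\rangle$, so that $\mathbb ET^2=\binom m2d$. Write $U_i=a_i+\xi_i$, and let $\Sigma_i=\mathrm{Id}+D_i$ be the conditional covariance of $U_i$.

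Given $Z$, expand $T$ into a constant, terms linear in the $\xi_i$, and the terms $\langle\xi_i,\xi_j\rangle$. Conditional independence makes the constant, the linear part and the individual terms $\langle\xi_i,\xi_j\rangle$ mutually orthogonal. Dropping the linear part,
$$\mathbb E[T^2\mid Z]\ge\Big(\sum_{i<j}\langle a_i,a_j\rangle\Big)^2+\sum_{i<j}\operatorname{tr}(\Sigma_i\Sigma_j).$$
Taking expectations gives
$$\mathbb E\Big(\sum_{i<j}\langle a_i,a_j\rangle\Big)^2\le\sum_{i<j}\mathbb E\big[-\operatorname{tr}D_i-\operatorname{tr}D_j-\operatorname{tr}(D_iD_j)\big].\tag{6}$$
The law of total variance gives $-\mathbb E\operatorname{tr}D_i=\mathbb E\|a_i\|^2$.

For scalars $x,y\ge-1$, we have $-xy\le h(x)+h(y)$. This is trivial if $xy\ge0$. Otherwise we may assume $x\in[-1,0)$, and then $h(y)\ge-xy-x^2/2=-xy-h(x)$.

Let $(x_\alpha,v_\alpha)$ and $(y_\beta,w_\beta)$ be orthonormal eigensystems of $D_i$ and $D_j$. All the eigenvalues are at least $-1$, and the weights $\langle v_\alpha,w_\beta\rangle^2$ are doubly stochastic. Therefore
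$$-\operatorname{tr}(D_iD_j)=-\sum_{\alpha,\beta}x_\alpha y_\beta\langle v_\alpha,w_\beta\rangle^2\le\operatorname{tr}h(D_i)+\operatorname{tr}h(D_j).$$
Substituting into (6) proves the first claim.

The second claim follows from (2) and the inequality $h(x)\le2(x-\ln(1+x))$ for $x>-1$. To check this inequality, note that both sides vanish at zero. The derivative of the right side is $2x/(1+x)$. This is at least $h'(x)=\min(x,1)$ for $x\ge0$, and at most $h'(x)=x$ for $-1<x\le0$. ∎

**Proof of Lemma 7.** Let $D=\operatorname{Cov}(U_J\mid\partial J)-\mathrm{Id}$ and $Q=h'(D)$. Then $Q$ is a symmetric matrix determined by $\partial J$, with operator norm at most one, and
$$\operatorname{tr}h(D)=\operatorname{tr}(QD)-\tfrac12\|Q\|_F^2.$$
Since $D=\mathbb E[U_JU_J^\top\mid\partial J]-a_Ja_J^\top-\mathrm{Id}$, we get
$$\kappa(U_J\mid\partial J)\le2\,\mathbb E\|a_J\|^2+\mathbb E\big[U_J^\top QU_J-\operatorname{tr}Q-\tfrac12\|Q\|_F^2\big].\tag{7}$$

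Write $|J|=2^j$, and split $J$ into $m=2^{\lfloor j/2\rfloor}$ equal intervals $J_1,\dots,J_m$. Abbreviate $U_i=U_{J_i}$ and $a_i=a_{J_i}$. Then
$$U_J^\top QU_J=\frac1m\sum_{i,i'}U_i^\top QU_{i'}.$$

For the terms with $i\ne i'$, condition on all the $\partial J_i$. This fixes $Q$. By Lemma 1(1) and then Lemma 1(3),
$$\mathbb E\sum_{i\ne i'}U_i^\top QU_{i'}=\mathbb E\sum_{i\ne i'}a_i^\top Qa_{i'}\le\mathbb E\Big\|\sum_ia_i\Big\|^2+\sum_i\mathbb E\|a_i\|^2=2\sum_i\mathbb E\|a_i\|^2.$$

For the terms with $i=i'$, take a *fixed* symmetric matrix $Q_0$ of operator norm at most one, and define
$$Y(Q_0)=\frac14\sum_i\big(U_i^\top Q_0U_i-\operatorname{tr}Q_0\big)-\frac m8\|Q_0\|_F^2.$$
A standard normal $g$ satisfies $\mathbb Ee^{x(g^2-1)}\le e^{2x^2}$ for $|x|\le1/4$. Diagonalizing $Q_0$ therefore gives $\mathbb Ee^{Y(Q_0)}\le1$.

The random matrix $Q$ takes at most $e^B$ values. Hence $\mathbb Ee^{Y(Q)}\le e^B$, and $\mathbb EY(Q)\le B$ by Jensen's inequality. The remaining part of (7) equals $\frac4m\mathbb EY(Q)$, so
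$$\kappa(U_J\mid\partial J)\le2\,\mathbb E\|a_J\|^2+\frac2m\sum_i\mathbb E\|a_i\|^2+\frac{4B}m.$$
Now apply Theorem 2, using $|J_i|\ge\sqrt{|J|}$ and $m\ge\sqrt{|J|/2}$. ∎

## E Proofs of Proposition 8 and Theorem 3

**Proof of Proposition 8.** By shifting, assume $\mu=0$. Append ignored samples so that the stream has length $N$, a power of two with $n\le N<2n$. This does not change $F$. We have
$$\|S_{(0,N]}\|^2-Nd=\sum_{i=1}^N(\|X_i\|^2-d)+2\sum_{0\le j<\log_2N}T_j,\qquad T_j=\sum_{(J,J')}\langle S_J,S_{J'}\rangle.$$
Here the sum defining $T_j$ runs over the $N/2^{j+1}$ pairs of sibling dyadic intervals of length $2^j$. The first sum has $L^2$ norm $\sqrt{2Nd}\le2\sqrt{nd}$.

Fix a sibling pair at level $j$, and condition on $(\partial J,\partial J')$. By Lemma 1(1), the conditional mean of $\langle S_J,S_{J'}\rangle$ is $2^j\langle a_J,a_{J'}\rangle$. Lemma 6 with two vectors and Lemma 7 bound its second moment by $C4^jB/(j+1)$. By Jensen's inequality, the same bound holds if we condition only on $\partial(J\cup J')$.

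Now let $\mathcal T$ consist of the multiples of $2^{j+1}$. The output $f$ is determined by $Z_{\mathcal T}$. So Lemma 1(3) gives
$$|\mathbb E[fT_j]|^2\le\mathbb E\big(\mathbb E[T_j\mid Z_{\mathcal T}]\big)^2\le\frac{CN2^jB}{j+1}.$$
Finally,
$$\sum_{j<\log_2N}\sqrt{\frac{2^j}{j+1}}\le C\sqrt{\frac N{\ln(eN)}}.$$
Substituting these bounds into (4) proves the proposition. ∎

**Proof of Theorem 3.** For the upper bound, apply Proposition 4 with $u=5$ and $r=\min\{d,\,p\lfloor s/(C_0L)\rfloor\}$. Let $m$ be the least integer satisfying (3) at $\|\mu\|=\epsilon$. Then $48e^{-5}<1/3$ and $m\le Cd/(\epsilon^2\sqrt r)$, which is the claimed order. Also $\ln(emdu)\le CL$, with $C$ independent of $C_0$. So the test fits in $s$ bits when $C_0$ is large enough.

For the lower bound, suppose a test succeeds with $n$ samples. Cauchy–Schwarz in (4) gives $|\Delta F|\le n\sqrt{2d}$, so Lemma 5 yields $n\ge c\sqrt d/\epsilon^2$. In particular,
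$$\ln(en)\ge\max\{1,L/2-C\}\ge cL.$$
Lemma 5 and Proposition 8 then give
$$\frac d{300\epsilon^2}\le2\sqrt{nd}+Cn\sqrt{\frac{ps}L},\qquad\text{so}\qquad n\ge c\min\left\{\frac d{\epsilon^4},\ \frac d{\epsilon^2}\sqrt{\frac L{ps}}\right\}.$$
Because $\epsilon\le1$ and $ps\ge L$, the second term attains the minimum. ∎

## F Proof of Theorem 9

**Upper bound.** In epoch $j\ge1$, run the one-pass test of Proposition 4 on fresh samples, with
$$r=k,\qquad m=2^j\lceil d/\sqrt k\rceil,\qquad u=u_j:=\ln(300j^2).$$
The total type I error is at most $\sum_j48/(300j^2)<1/3$. At time $t$ we have $m\le\max(2d,t)$, so the state has $O(k\ln(edt))$ bits.

Condition (3) holds if
$$2^j\epsilon^2\ge96\big(\sqrt{u_j}+u_j/\sqrt k\big).$$
Let $j_*$ be the first epoch satisfying this. Since $u_{j+1}\le2u_j$, all later epochs satisfy it too. We have $1<j_*\le C\ln(e/\epsilon)$, and so $u_{j_*}\le Cu(\epsilon)$. Minimality of $j_*$ gives
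$$2^{j_*}\le C\epsilon^{-2}\big(\sqrt{u(\epsilon)}+u(\epsilon)/\sqrt k\big).$$
From epoch $j_*$ on, each epoch fails to reject with probability at most $1/4$, while the epoch lengths double. Hence $\mathbb E_\mu\tau\le C2^{j_*}d/\sqrt k$, which proves (a).

**A divergence bound.** Consider a deterministic one-pass algorithm whose state $M_t$ has at most $s_t$ bits, with $s_t$ nondecreasing. Let $\bar P$ denote probability under the prior $\mu\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Let $\mathcal D_t$ be the Kullback–Leibler divergence of the law of $M_t$ under $\bar P$ from its law under $P_0$. We claim that
$$\mathcal D_n\le C\sigma^4\sum_{t=1}^n\left(\frac{t\,s_t}{\ln(et)}+d\right).\tag{8}$$

Under $\bar P$, each sample has law $\mathcal N(0,(1+\sigma^2)\mathrm{Id})$. Data processing and the chain rule give
$$\mathcal D_{t+1}\le\mathcal D_t+\mathsf I_{\bar P}(M_t;X_{t+1})+\tfrac d2\big(\sigma^2-\ln(1+\sigma^2)\big).$$
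The last term is at most $d\sigma^4/4$. The information term vanishes at $t=0$.

For $t\ge1$ and each state $z$ of positive probability, let $\pi_z(\mu)=P_\mu(M_t=z)$. Apply Theorem 2 to the shifted algorithm on its first $t$ samples. For every $\mu$, this gives
$$\sum_z\frac{\|\nabla\pi_z(\mu)\|^2}{\pi_z(\mu)}=\mathbb E_\mu\big\|\mathbb E_\mu[S_{(0,t]}-t\mu\mid M_t]\big\|^2\le V_t:=\frac{Cts_t}{\ln(et)}.$$

Put $\rho=\sigma^2/(1+\sigma^2)$. Given $X_{t+1}=x$, the law of $\mu$ is $\mathcal N(\rho x,\rho\,\mathrm{Id})$. So, with $\xi$ standard Gaussian,
$$g_z(x):=\bar P(M_t=z\mid X_{t+1}=x)=\mathbb E\,\pi_z(\rho x+\sqrt\rho\,\xi).$$
Cauchy–Schwarz gives $\sum_z\|\nabla g_z\|^2/g_z\le\rho^2V_t$.

The Gaussian logarithmic Sobolev inequality [14] states that, under $\mathcal N(0,v\,\mathrm{Id})$, every smooth, bounded, positive $g$ satisfies
$$\mathbb E[g\ln g]-\mathbb Eg\,\ln\mathbb Eg\le\frac v2\,\mathbb E\frac{\|\nabla g\|^2}g.$$
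Apply it to each $g_z$ with $v=1+\sigma^2$, and sum over $z$. This gives $\mathsf I_{\bar P}(M_t;X_{t+1})\le\sigma^4V_t/2$, which proves (8). For a randomized algorithm, averaging over the tape gives the same bound for the joint law of the tape and the state.

**Lower bound.** Let $u=u(\delta)$. For $\epsilon\in[\delta,\sqrt\delta]$, take the prior of Lemma 5 and set
$$\bar n(\epsilon)=d\epsilon^{-2}\sqrt{u/k}.$$
Add two bits to the state, recording whether the test has stopped and whether it did so by one specified time. We still have $s_t\le Ck\ln(edt)$.

Since $\bar n\ge\sqrt d$ and $t/\ln(et)$ is increasing, $ts_t/\ln(et)\le Ck\bar n$ for $t\le\bar n$. Also $d\le k\bar n$ and $\sigma^4k\bar n^2=10^4u$. Therefore (8) gives
$$\mathcal D_n\le Cu\,n/\bar n\qquad\text{for }n\le\bar n.\tag{9}$$
For a small absolute constant $c_1$, Pinsker's inequality and validity now give
$$\bar P\big(\tau\le c_1\bar n/u\big)\le\tfrac13+\tfrac1{12}.\tag{10}$$

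It suffices to find $\epsilon$ with $\bar P(\tau\le c\bar n(\epsilon))<1/2$. Indeed, Lemma 5 then supplies $\mu$ with $\|\mu\|\ge\epsilon$ and $P_\mu(\tau\le c\bar n)<2/3$. For this $\mu$ we have $\mathbb E_\mu\tau\ge c\bar n/3$, and $u\ge u(\epsilon)$.

If $u$ is at most an absolute constant, (10) with $\epsilon=\delta$ is enough. Otherwise let $G=\lfloor\ln(1/\delta)/\ln u\rfloor$, which satisfies $\ln G\ge u/2$ for large $u$. For $0\le j\le G$, put
$$\epsilon_j^2=\delta u^{-j},\qquad n_j=c_1\bar n(\epsilon_j).$$
Then $\epsilon_j\in[\delta,\sqrt\delta]$ and $n_{j-1}=n_j/u$. The events $E_j=\{n_{j-1}<\tau\le n_j\}$, for $1\le j\le G$, are disjoint. So one of them has $P_0(E_j)\le1/G$.

Take $\epsilon=\epsilon_j$ for this $j$, and let the specified time be $n_{j-1}$. The state at time $\lfloor n_j\rfloor$ then determines $E_j$. Data processing and (9) give
$$\bar P(E_j)\ln G\le\ln2+Cc_1u.$$
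For $c_1$ small and $u$ large, this forces $\bar P(E_j)<1/12$. Adding (10) gives $\bar P(\tau\le n_j)<1/2$, as required. ∎

## G Proof of Theorem 10

Fix the randomness and, by shifting, take $\mu=0$. The transcript $\Pi$ is a leaf of a binary tree of depth at most $m\ell$, so $H(\Pi)\le m\ell$. Each written bit depends only on the earlier bits and on one machine's data. Hence the inputs reaching a given leaf form a product set.

The normalized sums $U_1,\dots,U_m$ of the machines are therefore independent given $\Pi$. They are also independent unconditionally, so
$$\sum_i\mathsf I(U_i;\Pi)\le H(\Pi)\le m\ell.$$

Next,
$$\|S_{(0,n]}\|^2-nd=\frac nm\Big[\sum_i(\|U_i\|^2-d)+2\sum_{i<j}\langle U_i,U_j\rangle\Big].$$
Substitute this into (4), condition the second sum on $\Pi$, and apply Lemma 6. The result is
$$|\Delta F|\le\frac nm\Big(\sqrt{2md}+2\sqrt{4m^2\ell}\Big)=n\Big(\sqrt{2d/m}+4\sqrt\ell\Big).$$
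We also have $|\Delta F|\le n\sqrt{2d}$. Combining both bounds with Lemma 5 gives
$$\frac d{300\epsilon^2}\le Cn\max\Big\{\sqrt{d/m},\ \sqrt{\min(\ell,d)}\Big\},$$
which rearranges to the claim. ∎
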